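\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\GbE}{\mathrm{G}\beta\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Av}{Av}
\title{Alignment of complex roots under randomized differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized derivative is obtained by giving Dirichlet weights of parameter $\beta/2$ to the terms of the Leibniz formula. We iterate this operation on a polynomial of degree $n$ with complex roots, and study the $d$ roots left after $n-d$ steps. For every $\beta\in(0,\infty)$, we prove a non-asymptotic bound which shows that these roots align and form a Gaussian $\beta$-ensemble on a line, if $d$ is small enough, no initial root dominates, and the complex variance of the initial roots is not too small. For bounded roots whose limiting law has nonzero complex variance, this gives a semicircle law on a segment whenever $1\ll d\ll n$, and the $\mathrm{Sine}_\beta$ and $\mathrm{Airy}_\beta$ statistics when $d$ grows at most like a small power of $n$.

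We also treat two models with zero complex variance. For i.i.d.\ roots with a compactly supported law, the last roots align if and only if the centered moments of orders three and four vanish too. For a class of deterministic configurations on concentric circles, whose last ordinary derivatives are monomials, the noise breaks the rotational symmetry: a Gaussian $\beta$-ensemble appears on a random line, at the scale $(\log n)^{1/4}/n$.
\end{abstract}

\section{Introduction}
By the Gauss--Lucas theorem, a root set shrinks under repeated differentiation, and one can ask what shape it has shortly before it disappears. We consider this question for the randomized derivatives of \cite{GNV,GN}, which depend on an inverse temperature $\beta$. For bounded real roots, Galligo and Najnudel \cite{GN} proved that $\lfloor n\tau\rfloor$ randomized derivatives, $\tau\in(0,1)$, have the same macroscopic effect as ordinary ones. In the present paper the roots are complex, and we describe the end of the evolution.

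\subsection{Some recent results on iterated derivatives}
Hoskins and Steinerberger \cite{HoS} showed that the last ordinary derivatives of a polynomial with i.i.d.\ real roots, having all moments, are close to rescaled Hermite polynomials. For complex roots, much of the work concerns the macroscopic dynamics predicted in \cite{OS,HK}. See \cite{OR,Jal} for i.i.d.\ roots, and \cite{GNV2,NV,HP} for deterministic roots on concentric circles. For randomized derivatives with complex roots, Galligo, Najnudel and Vu \cite{GNV} proved, under a mild growth condition, that $o(n/\log n)$ steps preserve the limiting empirical measure.

\subsection{Eigenvalues of minors}
With real roots and $\beta\in\{1,2\}$, randomized derivatives are distributed as characteristic polynomials of minors of an invariant random matrix \cite{GN}. For general $\beta$ their roots form the orbital beta process. The convergence of its last levels to the Gaussian $\beta$-ensemble is due to Cuenca \cite{Cuenca} and Assiotis and Najnudel \cite{AN}, following Olshanski and Vershik \cite{OV} for $\beta=2$. These works use exact formulas which determine the law of real roots.

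For complex roots, such formulas only give holomorphic moments, which do not determine a law on $\C^d$. The matrix model is also lost. A minor of a normal matrix is in general not normal, and the next randomized derivative only uses its eigenvalues. Each step therefore discards the strictly triangular part of a Schur form. Our starting point is that this loss acts as a friction, which vanishes only for collinear roots.

\subsection{Alignment}
For a finite family of complex numbers with mean zero, let $V=\sum|\lambda_j|^2$ and $S=\sum\lambda_j^2$. Then $(V-|S|)/2$ is the smallest possible sum of squared distances from the points to a line. After normalization, $S$ is a martingale, whereas $V$ has a negative drift of size at least proportional to $V^2-|S|^2$. From this we derive Theorem \ref{th1}, a quantitative coupling of the last roots with a Gaussian $\beta$-ensemble on a line of direction $\sqrt S$.

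This theorem gives nothing directly when $S$ is very small, as it is for rotationally invariant data. For that case we show that roots with small power sums contract linearly in the degree. We deduce a criterion for alignment for all compactly supported i.i.d.\ roots (Theorem \ref{th2}). We also deduce that for configurations of the type introduced in \cite{GNV2}, the noise alone selects a line (Theorem \ref{th3}). There, every finite $\beta$ behaves differently from $\beta=\infty$.

For ordinary derivatives, the use of compressions, of Schur's inequality and of the majorization of real parts is due to Pereira \cite{Per} and Malamud \cite{Mal}. Bounds on non-normality in terms of commutators are classical \cite{Eb}. Real root sets evolving with the same weights are compared in \cite{GNV2}.

The results are stated in Section \ref{setting}. Theorem \ref{th1} is proven in Section \ref{proof1}, the contraction estimate in Section \ref{contraction}, and Theorems \ref{th2} and \ref{th3} in Sections \ref{proof2} and \ref{proof3}.

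\subsection*{Notation}
The positive constants $C,c$, and those implied by $\OO$, may change from line to line. They depend only on $\beta$ and, where these occur, on the fixed data $\eps,\mu,g,\alpha$. We write $\OO_{\mathbb P}$ for boundedness in probability, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $x\in\C^k$ and a probability vector $\rho$, we set $\av{x}=\frac1k\sum x_i$, $\av{x}_\rho=\sum\rho_ix_i$, $x_i^\circ=x_i-\av x$, and
$$V(x)=\sum_i|x_i^\circ|^2,\qquad S(x)=\sum_i(x_i^\circ)^2,\qquad R(x)=\max_i|x_i^\circ|.$$
Products of vectors are taken coordinatewise. Convergence of root vectors is understood up to permutation.

\section{The main setting}\label{setting}
Fix $\beta\in(0,\infty)$ and put $\theta=\beta/2$. The randomized derivative of $\prod_{i=1}^k(z-\lambda_i)$, for $\lambda\in\C^k$, is
$$\sum_{i=1}^k\rho_i\prod_{j\ne i}(z-\lambda_j),$$
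where $\rho$ has the Dirichlet law with parameters $(\theta,\dots,\theta)$. Starting from a monic polynomial $P_{n,0}$ of degree $n$ and iterating with independent weights, we obtain polynomials $P_{n,m}$. We index their roots by the degree: $\lambda^{(k)}\in\C^k$, called level $k$, is the root vector of $P_{n,n-k}$. Time thus runs towards small $k$, and $\F_k$ denotes the history down to level $k$. The chain commutes with the maps $z\mapsto az+b$. If one level is real, so are the next ones, and we speak of a real chain.

One can write $\rho_i=\gamma_i/\Gamma$, where the $\gamma_i$ are independent Gamma variables of parameter $\theta$, and $\Gamma=\sum\gamma_i$ is independent of $\rho$. Then $\Gamma\av{x^\circ}_\rho=\sum(\gamma_i-\theta)x_i^\circ$. A direct computation and Bernstein's inequality give, for $q\ge2$,
\begin{equation}\label{dir}
\E\,\av{x^\circ}_\rho\av{y^\circ}_\rho=\frac{\sum_ix_i^\circ y_i^\circ}{k(\theta k+1)},\qquad
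\|\av{x^\circ}_\rho\|_{L^q}\le C\,\frac{\sqrt{qV(x)}+qR(x)}{k}.
\end{equation}
In particular, the $L^q$ norm of a centered linear form in $\rho$ is at most $Cq$ times its $L^2$ norm.

The Gaussian ensemble $\GbE_k$ is the law on $\R^k$ with density proportional to
$$\prod_{i<j}|y_i-y_j|^\beta\,e^{-\beta\|y\|^2/4}.$$
One step of the chain maps $\GbE_k$ to $\GbE_{k-1}$ (see \cite{Forrester,AN}). For $k\ge2$ we put
$$a_k=(k-1)(k+1/\theta),\qquad v_k=V(\lambda^{(k)})/a_k,\qquad s_k=S(\lambda^{(k)})/a_k,\qquad R_k=R(\lambda^{(k)}),$$
and $a_1=0$. These normalizations come from the following computation.

\begin{proposition}\label{prop1}
Let $u=(\sqrt{\rho_i})_{i\le k}$, and let $B(x)$ be the compression of $\operatorname{Diag}(x)$ to $u^\perp$. The roots of the randomized derivative are the eigenvalues of $B(\lambda)$. If $x,y\in\C^k$ have mean zero, then
\begin{equation}\label{quad}
\Tr B(x)B(y)-\frac{\Tr B(x)\Tr B(y)}{k-1}=\sum_ix_iy_i-2\av{xy}_\rho+\frac{k-2}{k-1}\av x_\rho\av y_\rho,
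\end{equation}
and this quantity has expectation $(a_{k-1}/a_k)\sum x_iy_i$. Consequently $s_k$ and $\av{\lambda^{(k)}}$ are martingales. The increment $I=\av{\lambda^{(k-1)}}-\av{\lambda^{(k)}}$ satisfies
\begin{equation}\label{mean}
\E[I^2\mid\F_k]=\frac{s_k}{\theta k(k-1)},\qquad \E[|I|^2\mid\F_k]=\frac{v_k}{\theta k(k-1)}.
\end{equation}
\end{proposition}
\begin{proof}
As in \cite{GN}, Cramer's rule in an orthonormal basis containing $u$ gives
$$\det(z-B(\lambda))=\prod_j(z-\lambda_j)\sum_i\frac{\rho_i}{z-\lambda_i}.$$
Expanding the projection $1-uu^T$ gives \eqref{quad} and $\Tr B(x)=\sum x_i-\av x_\rho$. Hence $I=-\av{\lambda^\circ}_\rho/(k-1)$. The expectations follow from \eqref{dir}.
\end{proof}

Our main result holds for every initial configuration with $S\neq0$.

\begin{theorem}\label{th1}
There exist $C,c_*>0$, depending only on $\beta$, with the following property. Let $\lambda^{(n)}\in\C^n$ be deterministic, let $V,S,R$ be the associated quantities, and assume $S\ne0$. Let $\sigma^2=S/a_n$, $1\le d\le n$, and
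$$\delta=C\,\frac{V}{|S|}\left(\frac{dR^2}{V}\right)^{c_*}.$$
Then $\lambda^{(d)}$, suitably ordered, can be coupled with a vector $y$ of law $\GbE_d$ so that, with probability at least $1-\delta$,
$$\frac1{d^2}\sum_{j=1}^d|z_j-y_j|^2\le\delta,\qquad\text{where }z_j=\frac{\lambda_j^{(d)}-\av{\lambda^{(n)}}}{\sigma}.$$
\end{theorem}

For a compactly supported probability measure $\mu$ on $\C$ with mean $z_\mu$, let $m_j=\int(z-z_\mu)^j\,d\mu(z)$. We call $m_2$ the complex variance.

\begin{corollary}
Assume that the initial roots stay in a fixed disc, and that their empirical measure converges to a measure $\mu$ with $m_2\ne0$. Let $n\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $d$, $(z_j)_{j\le d}$ converges in law to $\GbE_d$.
\item[(ii)] If $d\to\infty$ and $d=o(n)$, the empirical measure of the points $z_j/\sqrt d$ converges in probability to the semicircle law on $[-2,2]$.
\item[(iii)] If $d\to\infty$ and $d\le n^{c_*/(4+c_*)}$, then $\sqrt d\max_j|z_j-y_j|\to0$ in probability. The points $z_j$ thus have the same local limits as $\GbE_d$: the $\mathrm{Sine}_\beta$ process in the bulk \cite{VV} and the $\mathrm{Airy}_\beta$ process at the edge \cite{RRV}.
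\end{enumerate}
\end{corollary}

Indeed, in this situation $\delta=\OO((d/n)^{c_*})$, with a constant depending on $\mu$ and on the disc. The next theorem includes the case $m_2=0$.

\begin{theorem}\label{th2}
Let the initial roots be i.i.d., with a compactly supported law $\mu$ which is not a Dirac mass. Let $y$ have law $\GbE_d$.
\begin{enumerate}
\item[(i)] If $m_2\ne0$, then for fixed $d$, $n^{1/2}(\lambda^{(d)}-\av{\lambda^{(n)}})$ converges in law to $\sqrt{m_2}\,y$.
\item[(ii)] If $m_2=m_3=m_4=0$, for example if $\mu$ is rotationally invariant, then for fixed $d$, $n^{3/4}(\lambda^{(d)}-\av{\lambda^{(n)}})$ converges in law to $\sqrt Z\,y$. Here $Z$ is a rotationally invariant complex Gaussian variable, independent of $y$, with $\E|Z|^2=\int|z-z_\mu|^4d\mu$.
\item[(iii)] If $m_2=0$ and $(m_3,m_4)\ne(0,0)$, alignment fails: for all $2\le d\le n$, with probability at least $1-Cd^{-c}$,
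$$|S(\lambda^{(d)})|<d^{-1/5}V(\lambda^{(d)}).$$
\end{enumerate}
\end{theorem}

In case (ii), the line is selected by the fluctuations of the initial sample. In the last theorem there are no such fluctuations.

\begin{theorem}\label{th3}
Fix $\alpha>0$ and a nondecreasing function $g:[0,1]\to[0,1]$, of class $C^1$ near $1$, with $g(1)=1$ and $g'(1)>0$. Let $n=n_1n_2\to\infty$ with $\min(n_1,n_2)\ge n^\alpha$, and
$$P_{n,0}(z)=\prod_{i=1}^{n_1}\big(z^{n_2}-g(i/n_1)^{n_2}\big).$$
There are complex random variables $\omega_n,\sigma_n$ such that, for each fixed $d$, $(\lambda^{(d)}-\omega_n)/\sigma_n$ converges in law to $\GbE_d$. The variables $n|\sigma_n|/(\log n)^{1/4}$ and their inverses are tight, and the argument of $\sigma_n^2$ is asymptotically uniform.
\end{theorem}

For comparison, the ordinary derivative of this polynomial which has degree $d<n_2$ is a multiple of $z^d$.

We do not determine the best exponent $c_*$, nor a limit law in case (iii) of Theorem \ref{th2}. The polynomial $z^n-1$ is not covered by Theorem \ref{th3}.

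\section{Proof of Theorem \ref{th1}}\label{proof1}
We begin with three lemmas. The first one measures the friction, both for one complex chain and for two coupled real chains.

\begin{lemma}\label{friction}
Let $k\ge3$, $x,y\in\R^k$, $\zeta=x+iy$, $R=R(\zeta)>0$, $X=B(x)$ and $Y=B(y)$. Let $\Delta$ be the determinant of the covariance matrix of $(x,y)$ under the weights $\rho$. Let $\zeta'$ be the eigenvalues of $X+iY$, and $x',y'$ those of $X,Y$ in increasing order. Then
$$\|\zeta'\|^2\le\|X+iY\|_F^2-\frac{\Delta}{2R^2},\qquad \|x'-y'\|^2\le\|X-Y\|_F^2-\frac\Delta{2R^2}.$$
Moreover, $0\le\Delta/R^2\le\av{|\zeta^\circ|^2}_\rho$ and $\E\Delta\ge c\,(V(\zeta)^2-|S(\zeta)|^2)/k^2$.
\end{lemma}
\begin{proof}
The assertions are invariant under translation, so we assume $\av\zeta=0$. Let $f,h$ be the projections of the vectors $xu,yu$ on $u^\perp$. Then $XY=B(xy)-fh^T$, and therefore
$$\|[X,Y]\|_F^2=\|hf^T-fh^T\|_F^2=2\Delta.$$

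Write $B=X+iY$ in Schur form $\Lambda+T$, with $\Lambda$ diagonal and $T$ strictly triangular. Then $\|\zeta'\|^2=\|B\|_F^2-\|T\|_F^2$ and
$$2i[X,Y]=[B^*,B]=[T^*,B]+[\Lambda^*,T].$$
Since $B$ and $\Lambda$ have operator norm at most $R$, we get $2\sqrt{2\Delta}\le4R\|T\|_F$. This is the first inequality.

Let $P_s$ and $Q_t$ be the spectral projections of $X$ on $(s,\infty)$ and of $Y$ on $(t,\infty)$. We have $X=-R+\int_{-R}^RP_s\,ds$, and similarly for $Y$. Hence
$$\sum_ix_i'y_i'-\Tr XY=\iint_{[-R,R]^2}\big(\min(\Tr P_s,\Tr Q_t)-\Tr P_sQ_t\big)\,ds\,dt.$$
For projections with $\Tr P\le\Tr Q$, let $t_i\in[0,1]$ be the eigenvalues of $PQP$ on the range of $P$. Then $\|[P,Q]\|_F^2=2\sum t_i(1-t_i)\le2(\Tr P-\Tr PQ)$. By the Cauchy--Schwarz inequality, the double integral is thus at least $\|[X,Y]\|_F^2/(8R^2)$. This is the second inequality.

Finally, $\Delta\le\av{|\zeta|^2}_\rho^2\le R^2\av{|\zeta|^2}_\rho$. Since $\Delta$ is the Gram determinant of $(1,x,y)$, the Cauchy--Binet formula writes it as a combination, with nonnegative coefficients, of the products $\rho_i\rho_j\rho_l$, $i<j<l$. Each of these has expectation at least $c/k^3$. For uniform weights, $\Delta=(V(\zeta)^2-|S(\zeta)|^2)/(4k^2)$.
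\end{proof}

Together with \eqref{quad}, the lemma gives the basic inequality of the paper, in which $0/0=0$:
\begin{equation}\label{H}
\E[v_{k-1}\mid\F_k]\le v_k-c\,\frac{v_k^2-|s_k|^2}{R_k^2}\qquad(k\ge3).
\end{equation}

\begin{lemma}\label{convex}
Let $k\le D$, and let $x^{(\cdot)}$ be a real chain started from $x^{(D)}=\re\lambda^{(D)}$. For every symmetric convex function $\varphi$ on $\R^k$, we have $\E[\varphi(\re\lambda^{(k)})\mid\F_D]\le\E[\varphi(x^{(k)})\mid\F_D]$. The same holds for imaginary parts.
\end{lemma}
\begin{proof}
A symmetric convex function of the eigenvalues is a convex function of a Hermitian matrix \cite{Davis}. Since $B(x)$ is linear in $x$ and $\rho$ is exchangeable, the transition operator of the real chain preserves symmetric convex functions. In a Schur basis of $B(\lambda)$, the diagonal of its Hermitian part $B(\re\lambda)$ consists of the real parts of the new roots. These are therefore majorized by the eigenvalues of $B(\re\lambda)$. This proves the result for one step, and we conclude by induction.
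\end{proof}

\begin{lemma}\label{edge}
For $2\le k\le D$, conditionally on $\F_D$ and with probability at least $1-e^{-k}$,
$$R_k^2\le C_0\big(kv_D+k^2R_D^2/D^2\big),$$
where $C_0$ depends only on $\beta$.
\end{lemma}
\begin{proof}
The last root of a real chain started from $x\in\R^k$ has the law of $\av x_\rho$ (see \cite{AN}). To check this, use the Dirichlet identity $\E\av y_\rho^{-t}=\prod y_i^{-\theta}\,\E\av{1/y}_\rho^{t-\theta k}$, valid for $y_i>0$, in dimensions $k$ and $k-1$, with $t=\theta(k-1)$. Let $Q$ be the randomized derivative, $x'$ its roots and $\rho'$ new weights. For large $z$, both $\E(z-\av x_\rho)^{-t}$ and $\E(z-\av{x'}_{\rho'})^{-t}$ equal $\E Q(z)^{-\theta}$. So the two weighted means have the same moments, and one iterates.

Assume $\av{\lambda^{(D)}}=0$. Let $q=2k$, and let $\psi(x)=\E\av x_\rho^q$ in any dimension. By the above, Lemma \ref{convex} and \eqref{dir},
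$$\E[\psi(\re\lambda^{(k)})\mid\F_D]^{1/q}\le\psi(\re\lambda^{(D)})^{1/q}\le C\big(\sqrt{kv_D}+kR_D/D\big).$$
On the other hand, for $x\in\R^k$, Jensen's inequality gives $\|\av{x^\circ}_\rho\|_{L^q}\le2\psi(x)^{1/q}$ and
$$\|\Gamma\|_{L^q}\|\av{x^\circ}_\rho\|_{L^q}=\Big\|\sum(\gamma_i-\theta)x_i^\circ\Big\|_{L^q}\ge\|\gamma_1-\theta\|_{L^q}R(x)\ge cqR(x).$$
Since $\|\Gamma\|_{L^q}\le\theta k+q$, we get $R(x)\le C\psi(x)^{1/q}$. Markov's inequality, applied to the real and imaginary parts, ends the proof.
\end{proof}

We now prove the theorem. By a similarity we assume $\av{\lambda^{(n)}}=0$ and $\sigma=1$, so that $s_n=1$ and $v_n=V/|S|$. Put $N=\lfloor V/R^2\rfloor\le n$ and $A=N/d$. Let $c_0\le1/64$ be a small constant, fixed below. We may assume that $A$ is large and $v_n\le A^{c_0}$, since otherwise $\delta\ge1$ for a suitable choice of $C$ and $c_*$. It is then enough to obtain the conclusion with $CA^{-c}$ in place of $\delta$. We call an event \emph{likely} if its probability is at least $1-CA^{-c}$, and we set
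$$K=A^{2c_0},\qquad \eta=A^{-1/16},\qquad D_1=\lfloor dA^{1/2}\rfloor,\qquad D_2=\lfloor dA^{1/4}\rfloor.$$

\medskip\noindent\emph{Step 1: the roots are almost real at level $D_1$.}
Since $v_k$ is a nonnegative supermartingale, it is likely that $v_k\le K$ for all $k$. Consider the formula for $s_{k-1}$ and the upper bound for $v_{k-1}$ given by \eqref{quad} and Lemma \ref{friction}. All their random terms are $\OO(\av{|\lambda^\circ|^2}_\rho/k^2)$, so their conditional variances are $\OO(v_k^2/k^2)$. Stop when $v_k$ exceeds $K$. These variances, and those in \eqref{mean}, then have sum $\OO(K^2/D_2)$ over $k>D_2$. By Doob's inequality, it is likely that for all $D_2\le k\le D\le n$,
\begin{equation}\label{path}
|s_k-1|\le\eta,\qquad|\av{\lambda^{(k)}}|\le\eta,\qquad v_k\le v_D+\eta-c\sum_{k<l\le D}\frac{v_l^2-|s_l|^2}{R_l^2}.
\end{equation}

Let $L$ be a large integer and let $c_1\le\min(1,c/L)$ be positive with $L^{c_1}\le2$, where $c$ is the constant in \eqref{path}. Both depend only on $\beta$. It is likely that for all $k\in[D_2,N]$, the bound of Lemma \ref{edge} holds with $D=Lk$ if $Lk\le N$, and with $D=n$ otherwise. Put $b_k=K(k/N)^{c_1}$ and $\bar v_k=1+3\eta+b_k$. On the above events, we show by downward induction that
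\begin{equation}\label{barrier}
v_k\le\bar v_k,\qquad R_k^2\le Lk\bar v_k\qquad(D_2\le k\le N).
\end{equation}

We start with the radius. If $Lk>N$, then $R_n^2\le v_na_n/N$ gives $R_k^2\le Ckv_n\le2Ck\bar v_k$. If $Lk\le N$, the induction hypothesis gives $R_k^2\le2C_0k\bar v_{Lk}\le4C_0k\bar v_k$. Both bounds suffice if $L$ is large.

For $v_k$, note that $v_N\le K\le\bar v_N-2\eta$. If $k<N$, let $D$ be the smallest level in $(k,N]$ with $v_D\le\bar v_D-2\eta$. For $k<l<D$ we have $v_l-|s_l|\ge b_l$ and $v_l+|s_l|\ge\bar v_l$, so that
$$c\,\frac{v_l^2-|s_l|^2}{R_l^2}\ge\frac{c\,b_l}{Ll}\ge b_{l+1}-b_l.$$
By \eqref{path}, $v_k\le\bar v_{k+1}-\eta$. This is at most $\bar v_k$, because $b_{k+1}-b_k\le K/D_2\le\eta$. This proves \eqref{barrier}.

We now fix $c_0\le c_1/8$ and put $\eta_1=\eta+A^{-c_1/4}$. We have shown that it is likely that
\begin{equation}\label{good}
v_{D_1}=1+\OO(\eta_1),\qquad s_{D_1}=1+\OO(\eta_1),\qquad \av{\lambda^{(D_1)}}=\OO(\eta_1),\qquad R_{D_1}^2=\OO(D_1).
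\end{equation}
From now on we condition on a level $D_1$ satisfying \eqref{good}.

\medskip\noindent\emph{Step 2: comparison with a real chain.}
By Proposition \ref{prop1}, a chain started from $\zeta\in\C^D$ satisfies
$$\E\sum_j(\zeta_j^{(d)})^2=\Theta_D(\zeta):=d\av\zeta^2+\Big(a_d+\frac{1-d/D}{\theta}\Big)\frac{S(\zeta)}{a_D}.$$
Write $\lambda^{(D_1)}=x+ih$ with $x,h$ real, and $\Theta=\Theta_{D_1}$. Since $V(h)=a_{D_1}(v_{D_1}-\re s_{D_1})/2$, we have $\Theta(h)=\OO(d^2\eta_1)$. Let $x^{(\cdot)}$ be the real chain started from $x$. Then
$$\E\|\im\lambda^{(d)}\|^2\le\Theta(h),\qquad \E\|\re\lambda^{(d)}\|^2\ge\re\Theta(x+ih)=\E\|x^{(d)}\|^2-\Theta(h),$$
where the first bound comes from Lemma \ref{convex}.

Put the coordinates in uniformly random order. By the same lemma, $\re\lambda^{(d)}$ is then smaller than $x^{(d)}$ in the convex order. Strassen's theorem \cite{Str} provides a coupling with $\E[x^{(d)}\mid\re\lambda^{(d)}]=\re\lambda^{(d)}$. For this coupling,
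\begin{equation}\label{couple}
\E\|x^{(d)}-\lambda^{(d)}\|^2=\E\|x^{(d)}\|^2-\E\|\re\lambda^{(d)}\|^2+\E\|\im\lambda^{(d)}\|^2=\OO(d^2\eta_1).
\end{equation}

\medskip\noindent\emph{Step 3: comparison with the Gaussian ensemble.}
Let $y^{(D_1)}$ have law $\GbE_{D_1}$. Its mean is Gaussian with variance $1/(\theta D_1)$, and $\theta V(y^{(D_1)})$ is a chi-square variable with $\theta a_{D_1}$ degrees of freedom. Moreover $R(y^{(D_1)})^2\le CD_1$ with probability at least $1-e^{-D_1}$; this follows from the proof of Lemma \ref{edge}, since the last root is Gaussian.

Run the chains $x^{(k)}$ and $y^{(k)}$ with the same weights, sorting both vectors before each step. Put
$$\alpha_k=\frac{V(x^{(k)})}{a_k},\quad\alpha_k'=\frac{V(y^{(k)})}{a_k},\quad e_k=\frac{V(x^{(k)}-y^{(k)})}{a_k},\quad\kappa_k=\frac{\alpha_k+\alpha_k'-e_k}2.$$
The covariance $\kappa_k$ is nonnegative, since both vectors are sorted. We repeat the proof of \eqref{path} with the second inequality of Lemma \ref{friction}, and apply Lemma \ref{edge} to each chain with $D=D_1$. It is thus likely that for $D_2\le k\le D\le D_1$, both means are $\OO(\eta_1)$, both $\alpha_k$ and $\alpha'_k$ are $1+\OO(\eta_1)$, and
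$$e_k\le e_D+\eta-c\sum_{k<l\le D}\frac{\alpha_l\alpha_l'-\kappa_l^2}{l}.$$
Here $e_{D_1}\le3$ and $\alpha_l\alpha'_l-\kappa_l^2\ge\max(0,e_l/4-C\eta_1)$. The argument used for $v_k$ gives $e_k\le C\eta_1+3(k/D_1)^{c}$. In particular, $e_{D_2}\le CA^{-c}$.

Below level $D_2$, $e_k$ is still a supermartingale, and $\av{x^{(k)}-y^{(k)}}$ is a martingale whose increments have conditional variance $e_k/(\theta k(k-1))$. On the above event, therefore,
$$\E\big[\|x^{(d)}-y^{(d)}\|^2\mid\F_{D_2}\big]\le\Theta_{D_2}(x^{(D_2)}-y^{(D_2)})\le Cd^2A^{-c}.$$
The vector $y^{(d)}$ has law $\GbE_d$ up to order. We glue this coupling to \eqref{couple} and apply Markov's inequality. This completes the proof of Theorem \ref{th1}.

\section{Contraction of roots with small power sums}\label{contraction}
For roots which start in the unit disc, Lemma \ref{edge} gives $R_k=\OO(\sqrt{k/n})$. We now show that the radius decreases linearly in $k$ when the power sums are small. In this section, $\eps\in(0,1/2]$ is fixed and $\nu=\eps/100$.

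\begin{proposition}\label{prop2}
Let $\lambda^{(n)}$ be deterministic, and let $r_{d_0}\ge\dots\ge r_n>0$. Assume that $\max_i|\lambda_i^{(n)}|\le nr_n$, and that for all $k\in[d_0,n]$ and $j\ge1$,
$$\Big|\sum_i\Big(\frac{\lambda_i^{(n)}}{nr_k}\Big)^j\Big|\le k^{1-\eps},\qquad1+\sum_{l=k}^n\frac{r_l^2}{l\,r_k^2}\le k^{2-2\eps}.$$
Then, with probability at least $1-Cd_0^{-c}$, we have $\max_i|\lambda_i^{(k)}|\le2kr_k$ for all $k\in[d_0,n]$.
\end{proposition}

The proof alternates between two estimates: small power sums force the roots to contract (Lemma \ref{block}), and contraction keeps the power sums small (Lemma \ref{sums}). We work with the reversed polynomial $p(w)=\prod_{i\le k}(1-\lambda_iw)=\sum_jp_jw^j$. One step transforms it into
\begin{equation}\label{rev}
\tilde p(w)=p(w)\sum_i\frac{\rho_i}{1-\lambda_iw},\qquad\text{and}\qquad\E\tilde p_j=(1-j/k)p_j.
\end{equation}
For a function $\varphi$ on $\R$, let $\|p\|_\varphi^2=\sum_j|p_j|^2e^{\varphi(j)}$. The next lemma bounds the noise without any assumption on the position of the roots.

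\begin{lemma}\label{noise}
If $0<\kappa\le1$ and $\kappa\le\varphi''\le L\kappa$ on $\R$, then $\E\|\tilde p-\E\tilde p\|_\varphi^2\le C\sqrt L\,\|p\|_\varphi^2/(k\sqrt\kappa)$.
\end{lemma}
\begin{proof}
Let $f_i=p/(1-\lambda_iw)$. By \eqref{dir}, the left-hand side is at most $\sum_i\|f_i\|_\varphi^2/(\theta k^2)$. Write $|f|_t^2$ for the mean of $|f|^2$ on the circle $|w|=e^t$. We claim that
\begin{equation}\label{circle}
\sum_i\big|1-|\lambda_i|^2e^{2t}\big|\,|f_i|_t^2\le k\,|p|_t^2.
\end{equation}
By scaling, we take $t=0$. We use the classical reflection of zeros: let $p^*$ be obtained from $p$ by replacing $1-\lambda_iw$ with $w-\overline{\lambda_i}$ whenever $|\lambda_i|>1$. On the unit circle, $|p^*|=|p|$ and
$$\sum_i\frac{|1-|\lambda_i|^2|}{|1-\lambda_iw|^2}=k-2\re\frac{w(p^*)'}{p^*}.$$
After multiplication by $|p|^2$, the right-hand side has mean $k|p|_0^2-2\sum j|p_j^*|^2$. This proves \eqref{circle}.

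Let $\eta=\sqrt\kappa$. For given $i$ and $t$, the coefficient in \eqref{circle} is at least $c\eta$ either at $t$, or at both points $t\pm2\eta$. For all $s\in\R$ we have $1\le e^{4\eta(j-s)}+e^{-4\eta(j-s)}$. Taking $2t=\varphi'(s)$, we deduce that the tangent $\varphi_s$ to $\varphi$ at $s$ satisfies
$$\sum_i\|f_i\|_{\varphi_s}^2\le\frac{Ck}\eta\sum_j|p_j|^2e^{\varphi_s(j)+4\eta|j-s|}.$$
We integrate over $s$, using $\kappa(j-s)^2/2\le\varphi(j)-\varphi_s(j)\le L\kappa(j-s)^2/2$. This gives $\sum_i\|f_i\|_\varphi^2\le C\sqrt L\,(k/\eta)\|p\|_\varphi^2$.
\end{proof}

\begin{lemma}\label{block}
Assume that at level $D$ all roots lie in the closed unit disc, and that $\log|p(w)|\le D^{1-\eps/2}/2$ for $|w|\le1$. Then, with probability at least $1-C/D$,
$$\max_i|\lambda_i^{(k)}|\le\frac kD\exp(4D^{-\nu}\log D)\qquad\text{for all }k\in[D/2,D].$$
\end{lemma}
\begin{proof}
We may assume that $D$ is large. Put $M=D^{1-\eps/2}$, $\delta=D^{-\nu}$ and $\eta=D^{-\eps/3}$.

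\medskip\noindent\emph{Step 1: few roots lag behind.}
Let $\varphi_k(j)=2j\log(D/k)+(D-k+1)j^2/D^2$, and let $N_k=\|p\|^2_{\varphi_k}$ at level $k$. For $0\le j\le k$,
$$e^{\varphi_{k-1}(j)}\le Ce^{\varphi_k(j)},\qquad(1-j/k)^2e^{\varphi_{k-1}(j)}\le(1+C/D)e^{\varphi_k(j)},$$
the second bound following from $2\log(1-t)\le-2t-t^2$. By \eqref{rev} and Lemma \ref{noise},
$$\E[N_{k-1}\mid\F_k]\le\big(1+C(D-k+1)^{-1/2}\big)N_k.$$
Hence, with probability at least $1-e^{-\sqrt D}$, we have $N_k\le e^{C\sqrt D}N_D\le e^{C\sqrt D+M+1}$ for all $k\ge D/2$. By the Cauchy--Schwarz inequality, each of these levels then satisfies
\begin{equation}\label{sup}
\log|p(w)|\le M\qquad\text{for }|w|\le D/k.
\end{equation}

Consider a level $k$ satisfying \eqref{sup}, and multiply its roots by $D/k$. Call the results $\lambda_i$, and put $\ell_i=\log|\lambda_i|$. Let $\Av_t$ be the mean on the circle $|w|=e^{-t}$. By Jensen's formula,
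$$J(t):=\sum_i(\ell_i-t)_+=\Av_t\log|p|\le M\qquad(t\ge0).$$
So at most $M/\delta$ indices lie outside $I=\{i:\ell_i\le\delta\}$.

\medskip\noindent\emph{Step 2: the effect of one derivative on $J$.}
Let $p_I=\prod_{i\in I}(1-\lambda_iw)$. The negative part of $\log|1-\lambda w|$ has bounded mean on all circles centered at $0$, so $\Av_\delta\log^+|p_I|\le CM/\delta$. Since $\Av_\delta\log|p_I|=0$, the same bound holds for $\big|\log|p_I|\big|$. Estimating the Taylor coefficients of $\log p_I$, we get
$$\Big|\sum_{i\in I}\frac{\lambda_iw}{1-\lambda_iw}\Big|\le CM/\delta^3\qquad\text{for }|w|\le e^{-2\delta}.$$
We apply \eqref{dir}, with a large fixed $q$, to the weights and to the Taylor coefficients of the next sum. With conditional probability at least $1-D^{-3}$,
\begin{equation}\label{weights}
\max_i\rho_i\le D^{\nu-1},\qquad\sup_{|w|\le e^{-2\delta}}\Big|\sum_{i\in I}\frac{\rho_i-1/k}{1-\lambda_iw}\Big|\le D^{-1/4}.
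\end{equation}

Assume \eqref{weights}, and let $t\ge2\delta$. Split $\sum\rho_i/(1-\lambda_iw)$ as $U+W$, where $W$ contains the terms with $\ell_i>t-\delta$. Let $\varrho$ be the total weight of these terms. The preceding bounds give $\varrho\le\eta$, and $|U-1|\le CD^{3\nu-\eps/2}\le\eta$ for $|w|\le e^{-t}$. Thus $\Av_t\log|U|=\log(1-\varrho)\le-\varrho$. Moreover, $\log|1+z|\le\re z+2|z|^{3/2}$ for all $z\in\C$, so that
$$\log|1+W/U|\le\re W+C\eta|W|+C|W|^{3/2}.$$
For almost every $t$, $\Av_t\re W$ is the weight of the indices with $t-\delta<\ell_i<t$, and $\Av_t|1-\lambda_iw|^{-3/2}\le C(1+|\ell_i-t|^{-1/2})$. By H\"older's inequality, $|W|^{3/2}\le\varrho^{1/2}\sum_{\ell_i>t-\delta}\rho_i|1-\lambda_iw|^{-3/2}$. The function $\tilde J$ associated with $\tilde p$ therefore satisfies
\begin{equation}\label{flux}
\tilde J(t)-J(t)\le-\sum_{\ell_i>t}\rho_i+C\eta^{1/2}\sum_{\ell_i>t-\delta}\rho_i\big(1+|\ell_i-t|^{-1/2}\big).
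\end{equation}

\medskip\noindent\emph{Step 3: no root lags behind.}
Let $F(\ell)=\delta^{-2}\int_{2\delta}^\infty e^{t/\delta}(\ell-t)_+\,dt$ and $\Phi_k=\sum_iF(\ell_i)$. Explicitly, $F(\ell)=e^{\ell/\delta}-e^2(\ell/\delta-1)$ for $\ell\ge2\delta$, and $F(\ell)=0$ otherwise. Hence $F'\ge F/\delta$ and $e^{\ell/\delta}\le2F(\ell)+C$. Integrating \eqref{flux}, and using $\eta^{1/2}\delta^{-3/2}\to0$, we find for the logarithmic moduli $\tilde\ell_i$ of the new roots
$$\sum_iF(\tilde\ell_i)\le\sum_iF(\ell_i)\big(1-(\delta^{-1}-1)\rho_i\big)+1.$$

Passing to the scale of level $k-1$ adds $h=\log(k/(k-1))$ to each $\tilde\ell_i$. From the definition of $F$,
$$F(\ell+h)\le e^{h/\delta}F(\ell)+C\delta^{-2}h\,(\ell+h-2\delta)_+.$$
If \eqref{sup} holds at level $k-1$, the last terms have sum at most $C\delta^{-2}hM\le1$. Also, $e^{h/\delta}\,\E(1-(\delta^{-1}-1)\rho_i)_+\le1+C/D$.

Let $G_k$ be the event that \eqref{sup} and \eqref{weights} hold from level $D$ down to level $k$. We have obtained
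$$\E[\Phi_{k-1}1_{G_{k-1}}]\le(1+C/D)\,\E[\Phi_k1_{G_k}]+C.$$
Since $\Phi_D=0$, these expectations are $\OO(D)$. With probability at least $1-C/D$, all the events $G_k$ hold and all the $\Phi_k$ are at most $D^3$. This implies $\max_i\ell_i\le4\delta\log D$ at each level.
\end{proof}

\begin{lemma}\label{sums}
Let $D\le n$ and $0<r_k\le r$ for $D\le k\le n$. Put
$$t_j^{(k)}=\sum_i\Big(\frac{\lambda_i^{(k)}}{kr}\Big)^j,\qquad\Omega^2=1+\sum_{k=D}^n\frac{r_k^2}{kr^2}.$$
Assume $\Omega\le D^{1-\eps}$, and $|t_j^{(n)}|\le D^{1-\eps}$ for $1\le j\le D^{2\nu}$. Outside an event of probability $CD^{-2\nu}$, the following holds: if $\max_i|\lambda_i^{(k)}|\le kr_k$ for all $k\ge D$, then
$$|t_j^{(k)}-t_j^{(n)}|\le D^{4\nu}\Omega+D^{1-3\eps/2}\qquad(k\ge D,\ 1\le j\le D^{2\nu}).$$
\end{lemma}
\begin{proof}
We may assume that $D$ is large. Put $J=D^{2\nu}$ and $M=D^{1-\eps+5\nu}$. We stop at the first level where the bound on the roots fails or some $|t_j|$, $j\le J$, exceeds $M$.

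At an earlier level $k$, write $\av{(\lambda/kr)^j}_\rho=t_j/k+\xi_j$. By \eqref{rev}, the next value of $t_j$ is $(k/(k-1))^j(t_j-jh_j)$, where $h_j$ is the coefficient of $w^j$ in
$$\log\Big(1+\sum_{l\le J}(t_l/k+\xi_l)w^l\Big).$$
By \eqref{dir}, outside an event of probability $C/D$, we have $|\xi_l|\le k^{-2/5}$ for all $l\le J$ and all these levels. We expand the logarithm to second order, bounding the remainder in the $\ell^1$ norm of the coefficients. The increment of $t_j$ is then
$$-j\xi_j+\frac j2\sum_{l+l'=j}\xi_l\xi_{l'}+\OO\big(J^4(M^2k^{-2}+Mk^{-7/5}+k^{-6/5})\big).$$
The conditional mean of the quadratic term can be absorbed in the error, because it only involves power sums:
$$\E[\xi_l\xi_{l'}\mid\F_k]=\frac{t_{l+l'}/k-t_lt_{l'}/k^2}{\theta k+1}=\OO(Mk^{-2}).$$
The errors have sum $\OO(J^4(M^2/D+MD^{-2/5}+1))$, which is less than $D^{1-3\eps/2}$.

What remains is a martingale, whose increments have variance $\OO(J^2r_k^2/(kr^2)+J^4k^{-2})$. Its total variance is $\OO(J^2\Omega^2)$. By Doob's inequality and a union bound over $j$, these martingales stay below $J^2\Omega$ in modulus, outside an event of probability $C/J$. This proves the bound up to the stopping level. Since the bound implies $|t_j|<M$, the second stopping rule is never used.
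\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
We may assume that $d_0$ is large. Let $D_0=n$, $D_{i+1}=\lceil D_i/2\rceil$, $u_0=1$ and $u_{i+1}=u_i\exp(D_i^{-\nu/2})$, as long as $D_i\ge d_0$. All the $u_i$ are at most $2$.

Suppose that the roots of each level $k\ge D=D_i$ have modulus at most $u_ikr_k$. Apply Lemma \ref{sums} to the numbers $u_ir_k$, with $r=u_ir_D$. At level $D$, for $|w|\le\exp(-D^{-\nu})/(Dr)$, it gives
$$|\log p(w)|\le\sum_{j\le D^{2\nu}}\frac{D^{1-\eps+5\nu}}j+\sum_{j>D^{2\nu}}De^{-jD^{-\nu}}\le\frac{D^{1-\eps/2}}2.$$
After rescaling, Lemma \ref{block} shows that the roots of each level $k\in[\max(D_{i+1},d_0),D]$ have modulus at most $u_{i+1}kr_D\le u_{i+1}kr_k$. The exceptional probabilities have sum $\OO(d_0^{-2\nu})$.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{proof2}
We first record a consequence of Theorem \ref{th1}. If the roots at level $d_0$ have modulus at most $2d_0r$, then $R\le4d_0r$ and $|S|\le V\le d_0R^2$ at that level. The theorem, applied from there, holds with
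\begin{equation}\label{restart}
\sigma^2=s_{d_0},\qquad\delta\le C\,\frac{d_0r^2}{|s_{d_0}|}\Big(\frac{dr^2}{|s_{d_0}|}\Big)^{c_*}.
\end{equation}

Part (i) follows from Theorem \ref{th1} and the law of large numbers. For the other parts, we assume that $\mu$ is supported in the unit disc, and we subtract the empirical mean from the sample. The roots then have modulus at most $2$. Their power sums $\pi_j$ satisfy $\pi_1=0$, $|\pi_j|\le2^jn$, and
\begin{equation}\label{sample}
\E|\pi_j-nm_j|^2\le Cn\qquad(2\le j\le4).
\end{equation}
We apply the previous results conditionally on the sample.

\medskip\noindent\emph{Part (ii).}
By the central limit theorem, $\pi_2/\sqrt n$ converges in law to $Z$, which is rotationally invariant because $m_4=0$. Take $\eps<\min(1/3,c_*/6)$, $d_0=\lceil n^{1/6+\eps}\rceil$, and $r_k=r=2n^{-5/6}$ for all $k$. Then
$$\sup_j|\pi_j|/(nr)^j=\OO_{\mathbb P}(n^{1/6}),\qquad d_0^{1-\eps}\ge n^{1/6+\eps/2}.$$
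With probability tending to one, Proposition \ref{prop2} applies and gives $\max_i|\lambda_i^{(k)}|\le2kr$ for $k\ge d_0$.

As long as this bound holds, \eqref{dir}, \eqref{quad} and \eqref{mean} show that the increments of $s_k$ and $\av{\lambda^{(k)}}$ have variances $\OO(r^4/k)$ and $\OO(r^2/k)$. Hence
$$s_{d_0}=\pi_2/a_n+\OO_{\mathbb P}(n^{-5/3}\sqrt{\log n}),\qquad\av{\lambda^{(d_0)}}=\OO_{\mathbb P}(n^{-5/6}\sqrt{\log n}).$$
So $n^{3/2}s_{d_0}$ converges in law to $Z$, and $n^{3/4}\av{\lambda^{(d_0)}}$ tends to zero. In \eqref{restart}, $\delta=\OO_{\mathbb P}(n^{\eps-c_*/6})$ tends to zero. The vector $y$ in the coupling has law $\GbE_d$ conditionally on $\F_{d_0}$, which gives the independence.

\medskip\noindent\emph{Part (iii).}
Let $q\in\{3,4\}$ be the smallest index with $m_q\ne0$. We may assume that $d$ is large. By \eqref{sample}, with probability at least $1-Cd^{-1/20}$, we have $|\pi_q|\ge n|m_q|/2$, and $|\pi_j|\le d^{1/40}\sqrt n$ for $j<q$.

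Take $\eps=1/2$, $d_0=d$ and $nr_k=2(n/\sqrt k)^{1/q}$. Then $|\pi_j|/(nr_k)^j$ is at most $\sqrt k$ for $j\ge q$, and at most $d^{1/40}k^{1/4}$ for $j<q$. Also, $\sum_{l\ge k}r_l^2/(lr_k^2)\le C$. We can therefore apply Proposition \ref{prop2}, and then Lemma \ref{sums} to the numbers $2r_k$, with $D=d$ and $r=2r_d$. With probability at least $1-Cd^{-c}$, the points $\zeta_i=\lambda_i^{(d)}/(2dr_d)$ lie in the unit disc and satisfy
$$\Big|\sum\zeta_i\Big|+\Big|\sum\zeta_i^2\Big|\le Cd^{11/40},\qquad\sum|\zeta_i|^2\ge\Big|\sum\zeta_i^q\Big|\ge c\sqrt d.$$
Thus $|S(\zeta)|/V(\zeta)\le Cd^{-9/40}<d^{-1/5}$. This completes the proof of Theorem \ref{th2}.

\section{Proof of Theorem \ref{th3}}\label{proof3}
Here $s_n=0$, and we have to show that the noise makes $s_k$ large. This requires a lower bound on the size of the roots. We may assume $\alpha\le1/8$.

\begin{lemma}\label{lower}
There are $c,c_2>0$ such that, with probability tending to one, $\av{|\lambda^{(D)}|}\ge cD/n$ for all $D\in[n^{1-\alpha/4},c_2n]$.
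\end{lemma}
\begin{proof}
Let $e^{-\tau_j}$ be the $j$-th largest modulus of an initial root, and $T(j)=\tau_1+\dots+\tau_j$. At level $n$ we have $|p_j|\le2^{n_1}e^{-T(j)}$ for all $j$, and $|p_j|\ge e^{-T(j)}$ when $n_2$ divides $j$.

Fix $D$, and let $j_0$ be the largest multiple of $n_2$ not exceeding $D/4$. Then $j_0\ge D/5$ for large $n$. If $c_2$ is small, the assumptions on $g$ give $\tau_{j_0}\le C$, and $|\tau_j-\tau_{j_0}|\ge c(|j-j_0|-n_2)/n$ for all $j$. Hence, for some $c_3>0$,
$$T(j)\ge T(j_0)+\tau_{j_0}(j-j_0)+c_3(j-j_0)^2/n-Cn_2.$$

Let $\chi(t)=-\log(1-t)$ on $[0,1/2]$, extended to a $C^2$ function on $\R$ which is quadratic on each side of this interval. Then $1\le\chi''\le4$, and $(1-t)e^{\chi(t)}\le1$ on $[0,1]$, with equality on $[0,1/2]$. For $b\in\{1,2\}$, put
$$\varphi_{k,b}(j)=2T(j_0)+2\tau_{j_0}(j-j_0)+bc_3\frac{(j-j_0)^2}n+2\sum_{k<l\le n}\chi(j/l),$$
and let $N_{k,b}=\|p\|^2_{\varphi_{k,b}}$ at level $k$. We have $N_{n,1}\ge1$ and $N_{n,2}\le\exp(Cn^{1-\alpha})$.

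The second derivative of $\varphi_{k,b}$ is of exact order $1/k$, and $\varphi_{k-1,b}-\varphi_{k,b}$ is bounded on $[0,k]$. By Lemma \ref{noise}, the step from level $k$ satisfies
\begin{equation}\label{small}
\E\big[\|\tilde p-\E\tilde p\|^2_{\varphi_{k-1,b}}\mid\F_k\big]\le Ck^{-1/2}N_{k,b}.
\end{equation}
By \eqref{rev}, it follows that $\E[N_{k-1,2}\mid\F_k]\le(1+Ck^{-1/2})N_{k,2}$. So, with probability at least $1-e^{-\sqrt n}$, we have $N_{k,2}\le\exp(Cn^{1-\alpha})$ for all $k\ge D$. The indices with $|j-j_0|>j_0/2$ then contribute to $N_{k,1}$ at most
$$e^{-cD^2/n}N_{k,2}\le\exp(-cn^{1-\alpha/2}).$$

The other indices satisfy $j\le k/2$. Therefore, as long as $N_{k,1}\ge\exp(-n^{1-3\alpha/4})$,
$$\|\E\tilde p\|^2_{\varphi_{k-1,1}}\ge(1-1/n)N_{k,1}.$$
The component of $\tilde p-\E\tilde p$ in the direction of $\E\tilde p$ is a centered linear form in $\rho$. By \eqref{dir} and \eqref{small}, its modulus is at most $k^{-1/8}N_{k,1}^{1/2}$, with conditional probability at least $1-n^{-3}$. In that case $N_{k-1,1}\ge(1-Ck^{-1/8})N_{k,1}$. By induction, $N_{D,1}\ge\exp(-Cn^{7/8})$ with probability $1-\OO(n^{-2})$.

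On this event, some $j\in[j_0/2,3j_0/2]$ satisfies $|p_j|^2e^{\varphi_{D,1}(j)}\ge e^{-j}$ at level $D$. This means that
$$|p_j|\ge e^{-Cj}\prod_{D<l\le n}(1-j/l)=e^{-Cj}\binom Dj\Big/\binom nj.$$
Maclaurin's inequality gives $|p_j|\le\binom Dj\av{|\lambda^{(D)}|}^j$. Hence $\av{|\lambda^{(D)}|}\ge cj/n\ge cD/n$. A union bound over $D$ ends the proof.
\end{proof}

Take $\eps<\min(1/4,c_*/2)$, $d_0=\lceil(\log n)^{1/2+\eps}\rceil$ and $r_k=2/n$. The initial power sums vanish for $j<n_2$ and are bounded by $n$ otherwise, so the assumptions of Proposition \ref{prop2} hold for large $n$. Together with Lemma \ref{sums} for $D=d_0$, it shows that with probability tending to one,
\begin{equation}\label{iso}
\max_i|\lambda_i^{(k)}|\le\frac{4k}n,\qquad\big|\av{(\lambda^{(k)})^j}\big|\le d_0^{-\eps/2}\Big(\frac kn\Big)^j\qquad(k\ge d_0,\ 1\le j\le4).
\end{equation}

We stop the chain if \eqref{iso} fails, and put $X_k=n^2(s_{k-1}-s_k)/\sqrt{\log n}$. By \eqref{quad}, $a_{k-1}(s_{k-1}-s_k)$ is the sum of $-2(\av{(\lambda^\circ)^2}_\rho-\av{(\lambda^\circ)^2})$ and of a centered term whose conditional $L^4$ norm is $\OO(R_k^2/k)$. By \eqref{dir} and \eqref{iso}, uniformly in $k>d_0$,
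$$\E[|X_k|^2\mid\F_k]\le\frac C{k\log n},\qquad\E[X_k^2\mid\F_k]=\frac{o(1)}{k\log n},\qquad\E[|X_k|^4\mid\F_k]\le\frac C{(k\log n)^2}.$$
By Lemma \ref{lower}, with probability tending to one, the first quantity is at least $c/(k\log n)$ for all $k\in[n^{1-\alpha/4},c_2n]$. The total conditional variance down to level $d_0$ then lies in a fixed interval $[c,C]$.

Extend this martingale by small independent isotropic Gaussian steps, and index it by its accumulated conditional variance. By the martingale invariance principle \cite[Theorem 7.1.4]{EK}, it converges in law, locally uniformly, to a planar Brownian motion started from $0$. Almost surely, this Brownian motion is bounded and stays away from $0$ on $[c,C]$. Therefore $n^2|s_{d_0}|/\sqrt{\log n}$ and its inverse are tight.

Let $\omega_n=\av{\lambda^{(d_0)}}$ and $\sigma_n^2=s_{d_0}$, with $\sigma_n=1$ if $s_{d_0}=0$. In \eqref{restart}, we have $\delta=\OO_{\mathbb P}((\log n)^{\eps-c_*/2})$ for fixed $d$. This tends to zero, which gives the convergence to $\GbE_d$. Finally, the initial roots are invariant under the rotation of angle $2\pi/n_2$. The law of $s_{d_0}$ is thus invariant under the rotation of angle $4\pi/n_2$, and its argument is asymptotically uniform. This completes the proof of Theorem \ref{th3}.

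\end{document}
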